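# DH-points in quasiconcave programming: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $g(x,y)$ be continuous on $C\times D$ and quasiconcave in $x$, with $C\subset\mathbb R^n$ compact convex and $D$ compact. We give a short elementary proof that $\max_y g(x,y)$ attains its minimum over $C$ at a DH-point. This is the minimax form of the main theorem of Tuy's *Concave programming and DH-point*, under its full hypotheses. The constrained form of that theorem is false as printed, even for data affine in $x$. We show that it holds, with unchanged hypotheses, when the objective is counted among the constraints. For concave data, the printed conclusion holds for almost every feasible constant right-hand side.

**Keywords** Du-Hwang minimax theorem · DH-point · Quasiconcave function · General concave programming · Exact penalty

**AMS Subject Classification** 90C26 · 90C34 · 90C47

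## 1 Introduction

In their work on the Steiner ratio, Du and Hwang [3] used the following principle:

*The maximum of finitely many continuous concave functions has a minimizer on a polytope with the following property. No point of the polytope keeps all its tight inequalities and all its active functions while gaining a further one.*

Such a point is called a DH-point. Du and Pardalos [4] obtained a version for compact families of concave functions, with a weaker conclusion. Tuy [6] then stated a theorem containing both, for quasiconcave functions on any compact convex set. It has a constrained form [6, Theorem 3] and a minimax form [6, Corollary 4].

The constrained form cannot be proved as printed, because it is false (Example 1). The minimax form is true, but [6] derives it from the constrained form, and we know of no earlier complete proof. The main aim of this note is to give a short one. It consists of one lemma, proved by iterating a single step, followed by the choice of a maximal set. It uses no theory of extreme points, no auxiliary problem in higher dimension, and no minimax or fixed point theorem.

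Several ingredients are old. Moving a minimizer directly away from a competing point is the device of [3], and Zorn's lemma is used to enlarge active sets in [6] and, as we recall, in [4]. We also recall a remark of Du and Hwang that quasiconcavity should suffice for finite families on polytopes, starting from a minimizer with a maximal set of tight inequalities. We have not been able to check that source, but our choice of a face of least dimension is the same idea. What we add to these is the iteration in Lemma 1.

Section 2 gives the definitions and the counterexamples. Section 3 proves the minimax form. Section 4 deduces a corrected constrained form, and gives conditions under which the printed conclusion is valid. No result of [3,4,6] is used.

## 2 General concave programming and DH-points

Throughout, $C\subset\mathbb R^n$ is a nonempty compact convex set, $D$ is a nonempty compact metric space, and

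(∗) $g:C\times D\to\mathbb R$ is continuous, and $g(\cdot,y)$ is quasiconcave for each $y\in D$.

Put
$$G(x)=\max_{y\in D}g(x,y),\qquad M(x)=\{y\in D\mid g(x,y)=G(x)\}.$$
Then $G$ is continuous, and each $M(x)$ is nonempty and compact.

Let $S(x)$ be the smallest face of $C$ containing $x$. We use three standard facts [5, Sect. 18]: faces are compact and convex; $x\in\operatorname{ri}S(x)$; and a face properly contained in another has smaller dimension.

We say that $z$ *dominates* $x$ if
$$S(z)\subset S(x)\quad\text{and}\quad M(z)\supset M(x),\tag{1}$$
and that it does so *strictly* if at least one inclusion is proper. A *DH-point* of the problem
$$\min\{G(x)\mid x\in C\}\tag{P}$$
is a point of $C$ that no point of $C$ strictly dominates. For a polytope, the first inclusion in (1) says that each inequality tight at $x$ is tight at $z$, so this is the notion of Du and Hwang.

The general concave programming problem is
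$$\min\{f(x)\mid x\in K\},\qquad K=\{x\in C\mid G(x)\le0\},\tag{GCP}$$
where $f$ is continuous and quasiconcave on $C$, and $K\ne\emptyset$. For this problem, domination is defined by (1) with $M$ replaced by
$$A(x)=\{y\in D\mid g(x,y)=0\}.$$
A *DH-point of $K$* is a point of $K$ that no point of $K$ strictly dominates. These definitions are equivalent to those of [6], where Theorem 3 asserts that some optimal solution of (GCP) is a DH-point of $K$.

**Example 1** Let $C=[-1,1]$, $D=[0,1]$ and
$$f(x)=-x,\qquad g(x,y)=xy-y^2 .$$
Both functions are affine in $x$. Every $x\le0$ is feasible, while $x>0$ violates the constraint $y=x/2$. So $K=[-1,0]$, and $0$ is the only optimal solution. However,
$$A(-1)=A(0)=\{0\},\qquad S(-1)=\{-1\}\subsetneq C=S(0).$$
Thus $-1$ strictly dominates $0$, and no optimal solution is a DH-point of $K$. Using $M$ instead of $A$ does not help, since $M(-1)=M(0)=\{0\}$.

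The assertion also fails for a single quasiconcave constraint: keep $C$ and $f$, and take $g(x)=\max\{x,0\}$. The case of finitely many concave constraints [6, Corollary 2] is not affected.

The next example shows that extreme optimal points, from which the argument of [6] starts, are not a suitable starting point for (P).

**Example 2** Let $C=[-2,2]$, $D=\{1,2\}$ and
$$g(x,1)=\min\{x,0\}+\max\{x-1,0\},\qquad g(x,2)=g(-x,1).$$
Both functions are monotone, hence quasiconcave. Here $G(x)=\max\{|x|-1,0\}$, so the minimizers form $[-1,1]$. We have $M(x)=\{1\}$ for $x>0$, $M(x)=\{2\}$ for $x<0$, and $M(0)=D$. Every nonzero minimizer is therefore strictly dominated by one of the nonoptimal points $\pm2$. The only optimal DH-point is $0$.

## 3 Optimal solution and DH-point — minimax case

**Lemma 1** *Assume* (∗). *Let $F\subset C$ be a compact convex set on which $G\ge0$. Suppose that $X=\{x\in F\mid G(x)=0\}$ is nonempty and contained in $\operatorname{ri}F$. Then there is $a\in X$ such that every $p\in F$ satisfies $g(p,y)\le0$ for some $y\in M(a)$.*

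*Proof* The function
$$h(x,p)=\max_{y\in D}\min\{g(x,y),\,-g(p,y)\}$$
is continuous on $F\times F$. For $x\in X$, we have $h(x,p)\ge0$ exactly when $g(p,y)\le0$ for some $y\in M(x)$. Suppose the lemma is false. Then the continuous function $\min_{p\in F}h(\cdot,p)$ is negative on the compact set $X$, hence at most $-2\delta$ there for some $\delta>0$.

Since $X$ is a compact subset of $\operatorname{ri}F$ and $h$ is uniformly continuous, there is $\varepsilon>0$ such that, for all $x\in X$ and $p\in F$,
$$x':=x+\varepsilon(x-p)\in F,\qquad h(x',p)\le h(x,p)+\delta .$$

Given $x\in X$, choose $p$ with $h(x,p)\le-2\delta$, so that $h(x',p)\le-\delta$. Take any $y\in M(x')$. Then $g(x',y)=G(x')\ge0$, and the bound on $h$ gives $g(p,y)\ge\delta$. As $x$ lies between $x'$ and $p$, quasiconcavity yields
$$0\ge g(x,y)\ge\min\{g(x',y),\,g(p,y)\}\ge0 .$$
Since $g(p,y)>0$, this forces $g(x',y)=g(x,y)=0$. Therefore
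$$x'\in X,\qquad M(x')\subset M(x),\qquad g(p,y)\ge\delta\quad\forall y\in M(x').\tag{2}$$

Repeating this step from any $x_0\in X$ gives a sequence $x_{k+1}=x_k+\varepsilon(x_k-p_k)$ in $X$. The nonempty compact sets $M(x_k)$ decrease, so they have a common element $\bar y$. By (2), the closed convex set
$$W=\{z\in F\mid g(z,\bar y)\ge\delta\}$$
contains every $p_k$. It does not contain $x_0$, because $G(x_0)=0$. The distance $d$ to $W$ is a convex function, and $x_k=(x_{k+1}+\varepsilon p_k)/(1+\varepsilon)$, so $d(x_{k+1})\ge(1+\varepsilon)d(x_k)$. Hence $d(x_k)\ge(1+\varepsilon)^kd(x_0)\to\infty$, which is impossible since $F$ is bounded. □

**Theorem 1** *Under assumption* (∗), *problem* (P) *has an optimal solution $x^*$ which is a DH-point. It can be chosen so that, in addition, no $p\in S(x^*)$ satisfies $g(p,y)>G(x^*)$ for all $y\in M(x^*)$.*

*Proof* Subtracting a constant, assume $\min_CG=0$. Let $F$ be a face of least dimension among those containing a minimizer. Then every minimizer $z\in F$ has $S(z)=F$, and so lies in $\operatorname{ri}F$. Let $a$ be given by Lemma 1.

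Consider the sets $N$ with $M(a)\subset N\subset D$ for which
$$Z(N)=\{z\in F\mid g(z,y)=G(z)\ \ \forall y\in N\}$$
is nonempty. The set $M(a)$ is one of them. So is the union of any chain of them, because each $Z(N)$ is compact. By Zorn's lemma there is a maximal one, $N$.

Let $z\in Z(N)$. Maximality gives $M(z)=N$. By Lemma 1, some $y\in M(a)\subset N$ satisfies $G(z)=g(z,y)\le0$. So $z$ is a minimizer, and $S(z)=F$.

Thus all points of $Z(N)$ are minimizers with the same face and the same active set. Take $x^*\in Z(N)$. Any point dominating $x^*$ lies in $Z(N)$, so the domination is not strict. The last assertion follows from Lemma 1, since $S(x^*)=F$ and $M(x^*)\supset M(a)$. □

The first assertion of Theorem 1 is [6, Corollary 4]. It contains the theorems of Du-Hwang and Du-Pardalos.

**Remark 1** For concave $g(\cdot,y)$ the iteration is unnecessary, and every $a\in X$ satisfies Lemma 1. Indeed, suppose $h(a,p)<0$. For small $\varepsilon>0$, the point $a'=a+\varepsilon(a-p)$ lies in $F$ and $h(a',p)<0$. Any $y\in M(a')$ then has $g(a',y)\ge0$ and $g(p,y)>0$, so concavity gives $g(a,y)>0$, a contradiction. This is essentially the argument of [3,4]. Example 2 shows that under (∗) alone the point $a$ cannot be chosen arbitrarily.

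## 4 Optimal solution and DH-point — constrained case

Let $\alpha$ be the optimal value of (GCP). Following [6], adjoin an isolated point $\omega$ to $D$, put $g(x,\omega)=f(x)-\alpha$, and consider
$$\min\Big\{\max_{y\in D\cup\{\omega\}}g(x,y)\ \Big|\ x\in C\Big\}.\tag{Q}$$
The proof of [6, Theorem 3] aims at an optimal DH-point of (Q), in epigraph form, and then treats it as a DH-point of $K$. Example 1 shows that this last step is invalid. The intermediate statement, however, holds under exactly the hypotheses of [6].

**Theorem 2** *Assume* (∗), *let $f$ be continuous and quasiconcave, and let $K\neq\emptyset$. Then* (GCP) *has an optimal solution $x^*$ which is a DH-point of* (Q) *and has the following properties:*

(i) *no optimal solution of* (GCP) *strictly dominates $x^*$;*

(ii) *no $p\in S(x^*)$ satisfies both $f(p)>\alpha$ and $g(p,y)>0$ for all $y\in A(x^*)$.*

*Proof* The objective of (Q) is $\max\{G(x),f(x)-\alpha\}$. It is nonnegative on $C$ and vanishes exactly at the optimal solutions of (GCP). At such a solution $x$, the active set for (Q) is $A(x)\cup\{\omega\}$. Now apply Theorem 1 to (Q). □

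The printed conclusion can be recovered under additional assumptions.

**Corollary 1** *In the setting of Theorem 2, some optimal solution of* (GCP) *is a DH-point of $K$ if either of the following holds:*

(a) *every $g(\cdot,y)$, $y\in D$, is strictly quasiconcave, i.e., its value at an interior point of a nondegenerate segment exceeds the smaller of its values at the ends;*

(b) *every $g(\cdot,y)$, $y\in D$, is concave, and for each optimal $x$ there is $u\in S(x)$ with $g(u,y)>0$ for all $y\in A(x)$.*

*Proof* Take $x^*$ from Theorem 2 and suppose that $z\in K$ strictly dominates it. Then $z\in S(x^*)\setminus\{x^*\}$ and $g(z,y)=0$ for all $y\in A(x^*)$. By (i), $f(z)>\alpha$.

In case (a) put $u=x^*$, and in case (b) take the point $u$ associated with $x^*$. For $0<\lambda<1$, the point $p=(1-\lambda)z+\lambda u\in S(x^*)$ satisfies $g(p,y)>0$ for all $y\in A(x^*)$. For small $\lambda$ it also satisfies $f(p)>\alpha$, contradicting (ii). □

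For concave data, the failure seen in Example 1 is exceptional. For $t\ge\min_CG$, put
$$K_t=\{x\in C\mid G(x)\le t\},\qquad v(t)=\min_{K_t}f .$$
DH-points of $K_t$ are defined using the active sets $A_t(x)=\{y\in D\mid g(x,y)=t\}$. Condition (3) below is a form of Clarke's calmness [2]. Its generic validity and its link with exact penalties are well known [1,2]; we include the short arguments.

**Corollary 2** *Assume* (∗), *let $f$ be continuous, and let $f$ and all $g(\cdot,y)$, $y\in D$, be concave. If $t\ge\min_CG$ and*
$$\liminf_{s\downarrow t}\frac{v(s)-v(t)}{s-t}>-\infty,\tag{3}$$
*then $f$ attains its minimum over $K_t$ at a DH-point of $K_t$. In particular, this is so for almost every $t\ge\min_CG$.*

*Proof* Since $v$ is bounded, (3) gives $c>0$ such that $v(s)+c(s-t)>v(t)$ for all $s>t$. Put
$$\Phi(x)=f(x)+c\max\{G(x)-t,\,0\}.$$
On $K_t$ we have $\Phi=f$. If $s=G(x)>t$, then $\Phi(x)\ge v(s)+c(s-t)>v(t)$. So the minimizers of $\Phi$ over $C$ are exactly those of $f$ over $K_t$.

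Now $\Phi$ is the maximum of the concave functions $f+c\,(g(\cdot,y)-t)$, indexed by $y\in D$, and of $f$, indexed by an isolated point $\omega$. At *every* $x\in K_t$, the active set of this family is $A_t(x)\cup\{\omega\}$. Hence the minimizer of $\Phi$ given by Theorem 1 is a DH-point of $K_t$.

Finally, $v$ is monotone, so by Lebesgue's theorem it has a finite derivative almost everywhere. Condition (3) holds at each such point. □

**Remark 2** In Example 1, $v(t)=-2\sqrt t$ for $0\le t\le 1/4$, so (3) fails at $t=0$. Condition (b) of Corollary 1 fails too, because $g(\cdot,0)\equiv0$. Neither condition can therefore be dropped.

## 5 Conclusion

The minimax form of Tuy's theorem holds under its original hypotheses, and follows from Lemma 1 and one maximality argument. The constrained form is false as printed. It becomes true, with the same hypotheses, when the objective is included among the constraints as in (Q). Its printed conclusion holds under either condition of Corollary 1 and, for concave data, for almost every feasible constant right-hand side.

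We have not determined whether this last statement remains true when the constraints are concave and the objective is only quasiconcave.

## References

1. Burke, J.V.: Calmness and exact penalization. SIAM J. Control Optim. **29**, 493–497 (1991)
2. Clarke, F.H.: A new approach to Lagrange multipliers. Math. Oper. Res. **1**, 165–174 (1976)
3. Du, D.Z., Hwang, F.K.: The Steiner ratio conjecture of Gilbert and Pollak is true. Proc. Natl. Acad. Sci. USA **87**, 9464–9466 (1990)
4. Du, D.Z., Pardalos, P.M.: A continuous version of a result of Du and Hwang. J. Global Optim. **5**, 127–130 (1994)
5. Rockafellar, R.T.: Convex Analysis. Princeton University Press (1970)
6. Tuy, H.: Concave programming and DH-point. J. Global Optim., published online 17 August 2007
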